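\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsfonts}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title[Gelfand's formula for Ginibre]{\bf Exact convergence rate in Gelfand's formula for high powers of a complex Ginibre matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $G_n$ be an $n\times n$ complex Ginibre matrix with spectral radius $R_n$. We determine how fast $\|G_n^k\|^{1/k}$ approaches $R_n$ for exponents $k\ge k_n:=\lceil10^3\sqrt{n/\log n}\,\log\log n\rceil$. In probability, and uniformly in this range,
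$$\|G_n^k\|=(1+o(1))\,(n/\log n)^{1/4}R_n^k.$$
The fluctuations of $\|G_n^k\|^{1/k}$ and the Gumbel fluctuations of $R_n$ asymptotically coincide if $k\gg\sqrt n$, have a joint H\"usler--Reiss limit if $k/\sqrt n$ tends to a positive constant, and are asymptotically independent if $k_n\le k\ll\sqrt n$. For $k\ge k_n$ and with Rider's normalization, the $W_1$ distance from the law of $\|G_n^k\|^{1/k}$ to the Gumbel distribution is asymptotic to
$$\frac{2\log\log n}{\log n}+\frac{\sqrt n\,(\log n)^{3/2}}{2k}.$$
When this quantity tends to zero, the Kolmogorov distance is asymptotic to $1/e$ times it.
\end{abstract}

\maketitle

{\bf AMS Classification Subjects 2020:} 60B20, 60G70, 15A60

\section{Introduction}

Non-Hermitian random matrix theory began with the Gaussian ensembles of Ginibre \cite{Gin}. One reason to study their spectral radius is Gelfand's formula: the spectral radius of a matrix $A$ equals $\lim_k\|A^k\|^{1/k}=\inf_k\|A^k\|^{1/k}$, where $\|\cdot\|$ is the operator norm. It is therefore the growth rate of the linear system driven by $A$. Conversely, the first sharp upper bounds on the spectral radius of a matrix with i.i.d. entries came from estimating its powers \cite{BY,Gem}.

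Let $G_n$ be an $n\times n$ matrix of independent standard complex Gaussian variables. Write $\lambda_1,\dots,\lambda_n$ for its eigenvalues in decreasing order of modulus, and $R_n=|\lambda_1|$. Put
$$X_n=\sqrt{4\gamma_n}\Big(R_n-\sqrt n-\frac12\sqrt{\gamma_n}\Big),\qquad \gamma_n=\log n-2\log(\sqrt{2\pi}\log n).$$
Rider \cite{Rid} showed that the distribution function $F_n$ of $X_n$ converges to $\Lambda(x)=e^{-e^{-x}}$. Ma and Meng \cite{MM1} found the exact rates
\begin{equation}\label{MM}
W_1(F_n,\Lambda)\sim\frac{2\log\log n}{\log n},\qquad \sup_x|F_n(x)-\Lambda(x)|\sim\frac{2\log\log n}{e\log n},
\end{equation}
where $W_1(F,F')=\int_{\mathbb R}|F-F'|$. Extensions to other entry distributions and to other extreme eigenvalues are given in \cite{CEX,HM}.

These results describe the limit $k=\infty$ of Gelfand's formula. We ask how large $k$ must be before they hold for $\|G_n^k\|^{1/k}$. At which exponent does the norm of a power reproduce the random variable $X_n$, and at which exponent does it attain the rates \eqref{MM}?

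The closest earlier work is of two kinds. Seleznova and D\"ornemann \cite{SD} study trace statistics of the singular values of Ginibre powers as $k$ and $n$ grow together, and find a transition in the mean amplification at $k\asymp\sqrt n$. The second kind concerns the spectral projections $P_i$ in the expansion $G_n^k=\sum_i\lambda_i^kP_i$. Their squared norms are the diagonal overlaps of \cite{CM,BD}. Ma and Meng \cite[Proposition 2.1]{MM2} proved that $\|P_i\|/\kappa_n\to1$ in probability for each fixed $i$, where
$$\kappa_n=(n/\gamma_n)^{1/4}.$$
This identifies $\|G_n^k\|/R_n^k$ when $k\to\infty$ before $n\to\infty$. However, the first term of the expansion dominates the second only when $k\gg\sqrt{n\log n}$. Our first result shows that the same asymptotic holds well before that, from
$$k_n=\big\lceil 10^3\sqrt{n/\log n}\,\log\log n\big\rceil$$
onwards.

\begin{thm}\label{T1}
As $n\to\infty$,
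$$\sup_{k\ge k_n}\Big|\frac{\|G_n^k\|}{\kappa_nR_n^k}-1\Big|\longrightarrow0\quad\text{in probability}.$$
\end{thm}

To describe the fluctuations, we remove the factor $\kappa_n$ and set
$$Z_{n,k}=\sqrt{4\gamma_n}\Big(\big(\|G_n^k\|/\kappa_n\big)^{1/k}-\sqrt n-\frac12\sqrt{\gamma_n}\Big).$$
Let $\xi_1>\xi_2>\cdots$ be the points of a Poisson process of intensity $e^{-x}dx$. Let $\zeta_1,\zeta_2,\dots$ be i.i.d. real standard normal variables independent of it, with distribution function $\Phi$. Define
$$Z(s)=\max_{i\ge1}\,(\xi_i+s\zeta_i),\qquad s\ge0.$$
Then $Z(s)-s^2/2$ is Smith's max-stable process \cite{Smi}, with marginal law $\Lambda$.

\begin{thm}\label{T2}
Let $Z_n(0)=X_n$ and $Z_n(s)=Z_{n,\lceil\sqrt n/s\rceil}$ for $s>0$. Then $Z_n$ converges weakly to $Z$ in the Skorokhod space $D[0,\infty)$. Moreover, the following hold for a sequence of integers $k=k(n)$.

{\rm(1)} If $k\gg\sqrt n$, then $Z_{n,k}-X_n\to0$ in probability and
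$$\Big(X_n,\ \sqrt{4\gamma_n}\,\log\frac{\|G_n^k\|}{\kappa_nR_n^k}\Big)\Longrightarrow(\xi_1,\zeta_1).$$

{\rm(2)} If $\sqrt n/k\to s\in(0,\infty)$, then $\PP(X_n\le x,\ Z_{n,k}-s^2/2\le y)$ converges to the H\"usler--Reiss distribution function \cite{HR}
$$\exp\Big\{-e^{-x}\Phi\Big(\frac s2+\frac{y-x}s\Big)-e^{-y}\Phi\Big(\frac s2+\frac{x-y}s\Big)\Big\}.$$

{\rm(3)} If $k_n\le k\ll\sqrt n$, then $X_n$ and $Z_{n,k}$ are asymptotically independent, in the sense that for every $x\in\mathbb R$
$$\sup_g\big|\Cov\big(1_{\{X_n\le x\}},\,g(Z_{n,k})\big)\big|\longrightarrow0,$$
the supremum being over all $1$-Lipschitz functions $g:\mathbb R\to[0,1]$.
\end{thm}

In particular, for $k\ge k_n$, some deterministic shift of $Z_{n,k}$ equals $X_n+o(1)$ in probability if and only if $k\gg\sqrt n$. This threshold carries no logarithm, because the outer moduli $|\lambda_i|$ and the numbers $\log\|P_i\|$ fluctuate on the same scale $(4\gamma_n)^{-1/2}$. The H\"usler--Reiss family also occurs in \cite{MM2}, for the spectral radius before and after an independent noise is added. Here both variables are functions of one matrix, and the normal variables come from its eigenvectors.

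Finally we keep Rider's normalization unchanged. Let $F_{n,k}$ be the distribution function of
$$X_{n,k}=\sqrt{4\gamma_n}\Big(\|G_n^k\|^{1/k}-\sqrt n-\frac12\sqrt{\gamma_n}\Big),$$
and let
$$\varepsilon_{n,k}=\frac{2\log\log n}{\log n}+\frac{\sqrt n\,(\log n)^{3/2}}{2k}.$$

\begin{thm}\label{T3}
Let $k=k(n)$ be a sequence of positive integers.

{\rm(1)} If $k\ge k_n$, then $\lim_{n\to\infty}\varepsilon_{n,k}^{-1}\,W_1(F_{n,k},\Lambda)=1$.

{\rm(2)} $F_{n,k}$ converges weakly to $\Lambda$ if and only if $k\gg\sqrt n(\log n)^{3/2}$. In that case
$$\lim_{n\to\infty}\varepsilon_{n,k}^{-1}\sup_{x\in\mathbb R}|F_{n,k}(x)-\Lambda(x)|=\frac1e.$$
\end{thm}

Thus \eqref{MM} holds for $F_{n,k}$ exactly when $k\gg\sqrt n(\log n)^{5/2}/\log\log n$. All our proofs use that the entries are complex Gaussian. We do not claim that $k_n$ is optimal, and we do not identify the limit law of $Z_{n,k}$ in regime (3) of Theorem \ref{T2}.

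Section 2 collects estimates on the outer eigenvalues and their eigenvectors, including a joint central limit theorem for the $\log\|P_i\|$. Sections 3, 4 and 5 prove the three theorems in turn.

Throughout, $n$ is large and $c,C$ are positive absolute constants that may change from line to line. We write $t_n\ll z_n$ if $t_n/z_n\to0$, and $o_P(1)$ for a variable tending to zero in probability. An event holds \emph{with high probability} (w.h.p.) if its probability is $1-O(n^{-c})$.

\section{Preparation work}

We abbreviate $G=G_n$, $L=\log n$, $\gamma=\gamma_n$, $u=\sqrt\gamma$ and $\kappa=\kappa_n$. Thus $u\le\sqrt L$, $u\sim\sqrt L$ and $\kappa^2=\sqrt n/u$. Set
$$h(z)=|z|-\sqrt n,\qquad x_i=2u\,h(\lambda_i)-\gamma,\qquad N_i=2u\log(\|P_i\|/\kappa),$$
so that $x_1=X_n$. The outer eigenvalues are those indexed by
$$\cI=\{i:\lambda_i\in\cW\},\qquad \cW=\{z:0.45\sqrt L\le h(z)\le\sqrt L\}.$$
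The first lemma lists classical facts; see \cite{Gin,Kos,ST} and \cite[Chapters 4 and 6]{HKPV}.

\begin{lem}\label{classical}
{\rm(1)} The spectrum of $G$ is a determinantal process with projection kernel
$$K(z,w)=\frac1\pi e^{-(|z|^2+|w|^2)/2}\sum_{j=0}^{n-1}\frac{(z\bar w)^j}{j!}$$
and intensity $\rho(z)=K(z,z)$. For measurable $F\ge0$, the Palm formula
$$\EE\sum_iF(\lambda_i,\{\lambda_j\}_{j\ne i})=\int\EE^zF(z,\cdot)\,\rho(z)\,d^2z$$
holds, where $\PP^z$ is determinantal with a projection kernel $K^z$ such that $K-K^z$ is a projection of rank one.

{\rm(2)} The set $\{|\lambda_i|^2\}$ has the law of $\{Y_1,\dots,Y_n\}$, where the $Y_j$ are independent with densities $y^{j-1}e^{-y}/(j-1)!$. Also $\pi\rho(z)=\PP(Y_n>|z|^2)$.

{\rm(3)} Order the eigenvalues by any rule that depends only on the spectrum. Then $G$ is unitarily equivalent to an upper triangular matrix $T$ with this diagonal, whose entries above the diagonal are i.i.d. standard complex Gaussian variables independent of the spectrum.
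\end{lem}

In (3) the Schur basis is given independent uniform phases. The statement is usually made for a uniformly random order. To obtain the version above, condition on the random order agreeing with the rule. This event is independent of $G$ and is determined by the diagonal of $T$.

If $\{w_j\}$ is determinantal with a finite rank projection kernel $\Pi$ and $f$ is real and bounded, then
\begin{align}
\EE\prod_j(1+f(w_j))&=\det(I+\Pi f\Pi)\le e^{\tr(f\Pi)}\qquad(f\ge-1),\label{laplace}\\
\Var\sum_jf(w_j)&=\tr(f^2\Pi)-\tr(f\Pi f\Pi).\label{var}
\end{align}
Passing from $K$ to $K^z$ changes the mean of $\sum_jf(w_j)$ by at most $\|f\|_\infty$ and, by \eqref{var}, its variance by at most $4\|f\|_\infty^2$.

\begin{lem}\label{eig}
{\rm(1)} For all $z$, $\big|\pi\rho(z)-1_{\{h(z)\le0\}}\big|\le e^{-h(z)^2}$.

{\rm(2)} Uniformly in $0.4\sqrt L\le h=h(z)\le\sqrt L$,
$$\pi\rho(z)=(1+O(L^{-1}))\frac{e^{-2h^2}}{2h\sqrt{2\pi}}.$$
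At the corresponding point $x=2uh-\gamma$, the intensity of $\{x_i\}$ is
\begin{equation}\label{nu}
\nu(x)=(1+O(L^{-1}))\frac L{\gamma+x}\,e^{-x-x^2/(2\gamma)}.
\end{equation}

{\rm(3)} For fixed $m$, $(x_1,\dots,x_m)\Rightarrow(\xi_1,\dots,\xi_m)$.

{\rm(4)} Let $\Omega$ be the event that $0.49\sqrt L\le h(\lambda_1)\le\sqrt L$, that $|\cI|\le n^{0.11}$, and that any two eigenvalues with $h\ge0.4\sqrt L$ are at distance at least $n^{1/8}$. Then $\Omega$ holds w.h.p.
\end{lem}

\begin{proof}
The Chernoff exponent of $Y_n$ at $t=(\sqrt n+h)^2$ is $t-n-n\log(t/n)\ge h^2$, which gives (1). Since $(t-n)/\sqrt n=2h+h^2/\sqrt n$, Cram\'er's theorem \cite[Chapter VIII]{Pet} and the Mills ratio give the first formula in (2). Then \eqref{nu} follows from $\nu(x)=\pi\rho(z)|z|/u$, $2h=u+x/u$ and $e^{-\gamma/2}=\sqrt{2\pi}L/\sqrt n$.

By (1), the expected number of eigenvalues with $h>\sqrt L$ is $O(n^{-1/2})$. Hence $\EE\#\{i:x_i>x\}\to e^{-x}$ for fixed $x$. Each $Y_j$ contributes at most $\pi\rho(z)=o(1)$ to this mean, so (3) is the Poisson limit theorem for independent variables.

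By (2), $\EE|\cI|=O(n^{0.095})$, and the expected number of eigenvalues with $h\ge0.49\sqrt L$ is at least $cn^{0.0198}/L$. Markov's inequality and \eqref{laplace} give the first two requirements of $\Omega$. The two-point function is at most $\rho(z)\rho(w)$, and $\rho\le n^{-0.32}$ on $\{0.4\sqrt L\le h\le\sqrt L\}$. So the expected number of pairs in this annulus at distance less than $n^{1/8}$ is $O(Ln^{1/2+1/8-0.64})=O(n^{-0.01})$.
\end{proof}

As in \cite[Section 2.2]{MM2}, we use a truncated inverse square distance:
$$a_z(w)=|z-w|^{-2}1_{\{|z-w|\ge\eta\}},\qquad\eta=0.05\sqrt L.$$
Note that $a_z\le400/L$. Below, $\cE,\cE_1,\cE_2,\dots$ are i.i.d. exponential variables of mean one, independent of everything else.

\begin{lem}\label{az}
Let $\{w_j\}$ be the spectrum of $G$ or a sample of $\PP^z$. The following hold uniformly in $z\in\cW$, with $h=h(z)$.

{\rm(1)} $\EE\sum_ja_z(w_j)=\log\frac{\sqrt n}{2h}+O(L^{-1})$ and $\EE\sum_ja_z^2(w_j)=\frac{1+o(1)}{4h^2}$.

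{\rm(2)} $\Var\sum_ja_z(w_j)=o(L^{-1})$ and $\Var\sum_ja_z^2(w_j)=O(L^{-3})$.

{\rm(3)} For real $p$ with $|p|\le L/800$,
$$\EE\prod_j(1+a_z(w_j)\cE_j)^p\le\Big(\frac{\sqrt n}{2h}\Big)^pe^{C(1+p^2)/L}.$$
\end{lem}

\begin{proof}
By the remark after \eqref{var}, it suffices to prove (1) and (2) for the kernel $K$. A circle meets a disc of radius $t$ in an arc of length at most $2\pi t$. Therefore
\begin{equation}\label{circle}
\sup_{r>0}\int_{|w|=r}a_z^q(w)\,|dw|\le C\eta^{1-2q},\qquad q=1,2.
\end{equation}

(1) Put $\sigma=|z|^2-n$ and $t_*=(\sqrt n+h/2)^2$. By \eqref{circle} and Lemma \ref{eig}(1), the region $|w|^2>t_*$ contributes $O(n^{-c})$ to $\int a_z\rho$. For $t\le t_*$, the average of $a_z$ over $|w|^2=t$ is $(|z|^2-t)^{-1}$. So the remaining region contributes
$$\int_0^{t_*}\frac{\PP(Y_n>t)}{|z|^2-t}\,dt=\log\frac{|z|^2}{\sigma}-\EE\log(1-V),\qquad V=\frac{\min(Y_n,t_*)-n}{\sigma}\le\frac12.$$
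Here $|\log(1-V)+V|\le V^2$, while $\EE V^2\le n/\sigma^2$ and
$$|\EE V|=\frac{\EE(Y_n-t_*)_+}{\sigma}\le\frac n{(t_*-n)\sigma}.$$
Both bounds are $O(L^{-1})$, and $|z|^2/\sigma=(1+O(h/\sqrt n))\sqrt n/(2h)$. This proves the first formula. For the second, \eqref{circle} and Lemma \ref{eig}(1) show that $\int a_z^2\rho$ differs by $O(L^{-3/2})$ from
$$\frac1\pi\int_{|w|^2\le n}\frac{d^2w}{|z-w|^4}=\int_0^n\frac{|z|^2+t}{(|z|^2-t)^3}\,dt=\frac n{\sigma^2}=\frac{1+o(1)}{4h^2}.$$

(2) Apply the Cauchy--Schwarz inequality to the terms $j\ge n$ of the exponential series, and use Lemma \ref{eig}(1). This gives
$$\pi|K(w,w')|\ge e^{-|w-w'|^2/2}-e^{-\sqrt L}\qquad\text{if }h(w),h(w')\le-L^{1/4}.$$
On the set where $h(w)\le-2L^{1/4}$ and $|w-w'|\le L^{1/8}$ we thus have $|K(w,w')|^2\ge(1-o(1))\pi^{-2}e^{-|w-w'|^2}$, and also $a_z(w')=(1+o(1))a_z(w)$. Integrating over this set only, and using \eqref{circle}, we get
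$$\iint a_z(w)a_z(w')|K(w,w')|^2\ge\frac{1-o(1)}\pi\int_{h(w)\le-2L^{1/4}}a_z^2=\frac{1-o(1)}{4h^2}.$$
The first claim follows from \eqref{var} and (1). The second variance is at most $\int a_z^4\rho=O(L^{-3})$.

(3) If $a\ge0$ and $|p|a\le1/2$, Taylor's formula gives
$$\EE(1+a\cE)^p\le1+pa+\tfrac12|p(p-1)|a^2\,\EE(\cE^2e^{\cE/2})\le1+pa+C(1+p^2)a^2.$$
Apply \eqref{laplace} to $f(w)=\EE(1+a_z(w)\cE)^p-1$ and use (1).
\end{proof}

We now turn to eigenvectors. Part (1) of the next lemma is the product formula of Bourgade and Dubach \cite[Theorem 2.2]{BD}, which rests on a recursion of Chalker and Mehlig \cite{CM}. We repeat the argument because we need to know on which entries each factor depends.

\begin{lem}\label{schur}
Let $T$ be the Schur form with diagonal $\lambda_1,\dots,\lambda_n$.

{\rm(1)} For each $i$,
\begin{equation}\label{product}
\|P_i\|^2=\prod_{j\ne i}\Big(1+\frac{\cE_{ij}}{|\lambda_i-\lambda_j|^2}\Big),
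\end{equation}
where, given the spectrum, $(\cE_{ij})_{j\ne i}$ are i.i.d. copies of $\cE$. For $j>i$, the variable $\cE_{ij}$ is a function of $(T_{ll'})_{i\le l\le l'\le j}$, and it has the law of $\cE$ given the spectrum and the first $j-1$ columns of $T$.

{\rm(2)} For $z\in\mathbb C$ and $p\ge1$, with both expectations taken given the spectrum,
$$\EE\|(z-G)^{-1}\|^{2p}\le\prod_j\EE\big(1+|z-\lambda_j|^{-2}\cE\big)^p.$$

{\rm(3)} The sum $\Sigma_n=\sum_i\|P_i\|$ satisfies $\EE\Sigma_n^2\le6n^4$.
\end{lem}

\begin{proof}
Fix $i$ and $z$. Define a row vector $y$ by $y_j=0$ for $j<i$, $y_i=1$, and $y_j=(z-\lambda_j)^{-1}\sum_{l<j}y_lT_{lj}$ for $j>i$. Then $y(z-T)=(z-\lambda_i)e_i^{\mathsf T}$ and
\begin{equation}\label{rec}
\|y\|^2=\prod_{j>i}\Big(1+\frac{|g_j|^2}{|z-\lambda_j|^2}\Big),\qquad g_j=\frac{\sum_{l<j}y_lT_{lj}}{(\sum_{l<j}|y_l|^2)^{1/2}}.
\end{equation}
Given the spectrum and the first $j-1$ columns, $g_j$ is standard complex Gaussian.

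For $z=\lambda_i$, the vector $y$ is a left eigenvector. The same recursion, run upwards through the rows, gives the right eigenvector $v$ with $v_i=1$. It is supported on $\{1,\dots,i\}$ and uses a disjoint set of off-diagonal entries. As $yv=1$, we have $\|P_i\|=\|v\|\|y\|$, and (1) follows.

For $z$ outside the spectrum, $y/(z-\lambda_i)$ is the $i$th row of $(z-T)^{-1}$. Let $b_j$ be the conditional $L^p$ norm of $1+|z-\lambda_j|^{-2}\cE$, so that $|z-\lambda_j|^{-2}\le b_j-1$. By \eqref{rec} and Minkowski's inequality, the conditional $L^p$ norm of $\|(z-T)^{-1}\|_{\rm HS}^2$ is at most
$$\sum_i(b_i-1)\prod_{j>i}b_j=\prod_jb_j-1.$$
This proves (2).

In our normalization, \cite[Theorem 1.5]{BKMS} with zero deterministic part states that $\EE\sum_{\lambda_i\in B}\|P_i\|^2\le n\,{\rm area}(B)/\pi$ for open $B$. Take $B=\{|z|<2n\}$. The event $\{\|G\|_{\rm HS}<2n\}$ has probability at least $3/4$ and puts the whole spectrum in $B$. It is independent of $G/\|G\|_{\rm HS}$, which determines the $P_i$. Hence $\EE\sum_i\|P_i\|^2\le16n^3/3$, and the Cauchy--Schwarz inequality gives (3).
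\end{proof}

The next lemma refines the law of large numbers of \cite{MM2} to a central limit theorem, and gives tail bounds on all of $\cI$.

\begin{lem}\label{marks}
{\rm(1)} For measurable $g\ge0$ and $|\theta|\le u/800$,
\begin{equation}\label{mgf}
\EE\Big[1_\Omega\sum_{i\in\cI}g(x_i)e^{\theta N_i}\Big]\le Ce^{C\theta^2}\int_{\mathbb R}g(x)e^{-x}\,dx.
\end{equation}

{\rm(2)} W.h.p., all $i\in\cI$ satisfy $|N_i|\le Cu$, and hence $c\kappa\le\|P_i\|\le C\kappa$.

{\rm(3)} For fixed $m$, $(x_i,N_i)_{i\le m}\Rightarrow(\xi_i,\zeta_i)_{i\le m}$.
\end{lem}

\begin{proof}
Write $a_{ij}=a_{\lambda_i}(\lambda_j)$. On $\Omega$ we have $a_{ij}=|\lambda_i-\lambda_j|^{-2}$ for $i\in\cI$ and $j\ne i$, because an eigenvalue within distance $\eta$ of $\lambda_i$ has $h\ge0.4\sqrt L$.

(1) Condition on the spectrum and use \eqref{product}. Then drop $1_\Omega$ and apply the Palm formula and Lemma \ref{az}(3) with $p=\theta u$. Since $\sqrt n/(2h\kappa^2)=(1+x/\gamma)^{-1}$, the left side of \eqref{mgf} is at most
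$$Ce^{C\theta^2}\int g(x)(1+x/\gamma)^{-\theta u}\,\nu(x)\,dx,$$
where $x$ runs over the interval corresponding to $\cW$. There $1+x/\gamma\ge0.9$, so
$$|\theta u\log(1+x/\gamma)|\le2|\theta x|/u\le2\theta^2+x^2/(2\gamma).$$
Now use \eqref{nu}.

(2) Take $g=1_{[-\gamma,\infty)}$ and $\theta=\pm u/800$ in \eqref{mgf}. This gives
$$\PP\big(\Omega,\ \max_{i\in\cI}|N_i|>Au\big)\le Ce^{(C-A/800)\gamma},$$
which is $O(n^{-1})$ for a large constant $A$.

(3) We claim that for $i\le m$
\begin{equation}\label{sums}
u\Big(\sum_{j\ne i}a_{ij}-\log\kappa^2\Big)=o_P(1),\qquad\gamma\sum_{j\ne i}a_{ij}^2=1+o_P(1).
\end{equation}
Fix $A,\epsilon>0$. By the Palm formula, Lemma \ref{az}(1)--(2) and Chebyshev's inequality, the expected number of $i$ with $|x_i|\le A$ for which one of the two errors exceeds $\epsilon$ tends to zero. As $x_1,\dots,x_m$ are tight, \eqref{sums} follows.

Work on $\Omega\cap\{m\in\cI\}$, whose probability tends to one. The sets
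$$J_i=\{j\ne i:|\lambda_j-\lambda_i|<n^{1/8}/2\},\qquad i\le m,$$
are disjoint subsets of $\{m+1,\dots,n\}$, and $\gamma\sum_{j\notin J_i}a_{ij}^2\le4\gamma n^{-1/4}\sum_ja_{ij}=o_P(1)$. Using \eqref{product}, \eqref{sums} and $|\log(1+t)-t|\le t^2$ for $t\ge0$, we obtain
$$N_i=u\sum_{j\in J_i}a_{ij}(\cE_{ij}-1)+o_P(1).$$
Each column index $j$ occurs for at most one $i$. By Lemma \ref{schur}(1), all the $\cE_{ij}$ in these $m$ sums are therefore independent given the spectrum. The conditional variances of the sums tend to $1$ in probability, and $ua_{ij}\le400u/L\to0$. By Lindeberg's theorem, the conditional law of $(N_i)_{i\le m}$ converges in probability to that of $(\zeta_i)_{i\le m}$. Lemma \ref{eig}(3) completes the proof.
\end{proof}

Our last lemma says that distant groups of eigenvalues have almost orthogonal invariant subspaces. For two single eigenvalues, see \cite{BGZ} and \cite[Appendix B]{BD}.

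\begin{lem}\label{angle}
Condition on the spectrum. Let $S,S'$ be sets of at most $L^9$ eigenvalues each, lying within distance $L^4$ of points $z,z'$ respectively, where $|z-z'|\ge L^{11}$. Let the columns of $U$ and $U'$ be orthonormal bases of the spans of the corresponding right eigenvectors. Then, with probability at least $1-n^2e^{-L^2}$,
$$\|U^*U'\|\le\frac{2L^{10}}{|z-z'|}.$$
The same holds for left eigenvectors.
\end{lem}

\begin{proof}
Take a Schur form that lists $S$ first and $S'$ next. Its leading block is $\left(\begin{smallmatrix}T_1&H\\0&T_2\end{smallmatrix}\right)$. With the stated probability, all entries above the diagonal have modulus at most $L$. Then $\|H\|\le L^{10}$ and $\|T_1-z\|,\|T_2-z'\|\le2L^{10}$. The two subspaces are $\{(v,0)\}$ and $\{(Qv',v')\}$, where $Q$ is the unique solution of $T_1Q+H=QT_2$. Hence $\|U^*U'\|\le\|Q\|$. The identity
$$(z'-z)Q=H+(T_1-z)Q-Q(T_2-z')$$
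gives $|z-z'|\,\|Q\|\le L^{10}+4L^{10}\|Q\|$, and the bound follows. For left eigenvectors use $G^{\mathsf T}$, which has the same law and the same spectrum as $G$.
\end{proof}

\section{Proof of Theorem \ref{T1}}

The main step, on which all three theorems rest, is to prove that w.h.p.
\begin{equation}\label{key}
\|G^k\|=(1+O(L^{-2}))\max_{i\in\cI}|\lambda_i|^k\|P_i\|\qquad\text{simultaneously for all }k\ge k_n.
\end{equation}
The plan is as follows. The outer eigenvalues have almost orthogonal eigenvectors, and they produce the maximum in \eqref{key}. For the other eigenvalues we cannot afford to lose a power of $n$, so the triangle inequality is not enough. We split $z^k$ into polynomials concentrated near the points of a circle, bound each piece by a contour integral, and add the pieces using Lemma \ref{angle}.

Put $r_0=\sqrt n+0.45\sqrt L$, $r_1=r_0+1$ and
$$\cA=\{r_0\le|z|\le r_1\}\subset\cW,\qquad\chi(z)=\min\{1,(r_1-|z|)_+\}.$$
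Let $\ell=\lfloor\sqrt n/L^3\rfloor$, $q=\lceil L^2\rceil$ and $M=\ell q$. Then $M\sim\sqrt n/L$, so $M\le k_n$. The polynomial
$$\phi(w)=\Big(\frac{1+w+\dots+w^{\ell-1}}\ell\Big)^q=\sum_{j=0}^{M-1}c_jw^j$$
has nonnegative coefficients with sum one. Choose $d<M$ with $c_d\ge1/M$. For $\alpha\in\mathbb Z/M\mathbb Z$ and $k\ge k_n$, define
$$z_\alpha=r_1e^{2\pi{\rm i}\alpha/M},\qquad D_\alpha=\{|z-z_\alpha|<L^4\},\qquad f_\alpha(z)=\frac{z^{k-d}z_\alpha^d}{Mc_d}\,\phi(z/z_\alpha).$$
Summing over roots of unity gives $\sum_\alpha f_\alpha(z)=z^k$. For $|w|\le1$ we have $|\phi(w)|\le\min\{1,(2/(\ell|1-w|))^q\}$. Consequently, for $|z|\le r_1$,
\begin{equation}\label{falpha}
|f_\alpha(z)|\le r_1^k,\qquad\text{and}\qquad|f_\alpha(z)|\le e^{-L^2}r_1^k\quad\text{if }z\notin D_\alpha.
\end{equation}
Set
$$B_\alpha=\sum_{\lambda_i\in D_\alpha}\chi(\lambda_i)f_\alpha(\lambda_i)P_i,\qquad B'_\alpha=\sum_{\lambda_i\notin D_\alpha}\chi(\lambda_i)f_\alpha(\lambda_i)P_i.$$
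Then
$$G^k=\sum_i(1-\chi(\lambda_i))\lambda_i^kP_i+\sum_\alpha B'_\alpha+\sum_\alpha B_\alpha=:{\rm I}+{\rm II}+{\rm III}.$$
We estimate these terms on $\Omega$. None of the events used below depends on $k$.

\subsection{Estimate on I}
Only indices $i\in\cI$ contribute. Write $P_i=\|P_i\|v_i\tilde v_i^*$ with unit right and left eigenvectors $v_i,\tilde v_i$. Lemma \ref{angle} for singletons shows that w.h.p.
$$|v_i^*v_j|,\ |\tilde v_i^*\tilde v_j|\le2L^{10}n^{-1/8}\qquad\text{for all distinct }i,j\in\cI.$$
Since $|\cI|\le n^{0.11}$, both Gram matrices are within $O(n^{-0.01})$ of the identity in operator norm. Hence
\begin{equation}\label{I}
\|{\rm I}\|=(1+O(n^{-0.01}))\max_{i\in\cI}\,(1-\chi(\lambda_i))|\lambda_i|^k\|P_i\|.
\end{equation}

\subsection{Estimate on II}
By Lemma \ref{schur}(3), $\Sigma_n\le n^3$ w.h.p. Then \eqref{falpha} gives
\begin{equation}\label{II}
\|{\rm II}\|\le\sum_\alpha\|B'_\alpha\|\le Mn^3e^{-L^2}r_1^k\le r_1^k.
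\end{equation}

\subsection{Estimate on III}
We first bound a single $B_\alpha$. Let $p=L/800$ and $\omega(z)=\min\{1,\min_j|z-\lambda_j|\}$. On $\Omega$, at most one eigenvalue lies within distance $\eta$ of a given $z\in\cA$. Since $\EE\cE^p\le p^p$, its factor in Lemma \ref{schur}(2) is at most $(L/\omega(z)^2)^p$. Lemma \ref{az}(3) controls the other factors, and we get
$$\EE\big[1_\Omega\big(\omega(z)\|(z-G)^{-1}\|\big)^{2p}\big]\le L^p\Big(\frac{\sqrt n}{2h(z)}\Big)^pe^{Cp}\le(L\sqrt n)^p,\qquad z\in\cA.$$
The area of $\cA$ is less than $n$. By Markov's inequality, w.h.p.
\begin{equation}\label{Lp}
\Big(\int_\cA\big(\omega(z)\|(z-G)^{-1}\|\big)^{2p}d^2z\Big)^{1/(2p)}\le n^{1/p}(L\sqrt n)^{1/2}\le CL^{3/4}\kappa.
\end{equation}
The set $\cA\cap D_\alpha$ has area $O(L^4)$, and on $\Omega$ at most one eigenvalue lies within distance $1$ of it. So $\int_{\cA\cap D_\alpha}\omega^{-3/2}\le CL^4$. The exponent conjugate to $2p$ is less than $3/2$. H\"older's inequality and \eqref{Lp} therefore yield
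\begin{equation}\label{local}
\int_{\cA\cap D_\alpha}\|(z-G)^{-1}\|\,d^2z\le CL^{19/4}\kappa\qquad\text{for all }\alpha.
\end{equation}
Now $\chi(\lambda)$ is the length of $\{r\in[r_0,r_1]:r>|\lambda|\}$, so the residue theorem gives
$$B_\alpha+B'_\alpha=\frac1{2\pi{\rm i}}\int_{r_0}^{r_1}\oint_{|z|=r}f_\alpha(z)(z-G)^{-1}\,dz\,dr.$$
The discs $D_\beta$ cover $\cA$. From \eqref{falpha}, \eqref{II} and \eqref{local} we conclude that
\begin{equation}\label{block}
\|B_\alpha\|\le\big(CL^{19/4}\kappa(1+Me^{-L^2})+1\big)r_1^k\le L^5\kappa r_1^k.
\end{equation}

We next add the blocks, omitting the discs that contain no eigenvalue. Let the columns of $U_\alpha$ and $\tilde U_\alpha$ be orthonormal bases of the spans of the right and left eigenvectors with eigenvalues in $D_\alpha$. Then $B_\alpha=U_\alpha(U_\alpha^*B_\alpha\tilde U_\alpha)\tilde U_\alpha^*$. With the block rows $U=(U_\alpha)_\alpha$ and $\tilde U=(\tilde U_\alpha)_\alpha$, this gives
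$$\|{\rm III}\|\le\|U\|\,\|\tilde U\|\max_\alpha\|B_\alpha\|.$$
By \eqref{laplace} with $f=(e-1)1_{D_\alpha}$ and $\rho\le1/\pi$, the disc $D_\alpha$ contains more than $L^9$ eigenvalues with probability at most $e^{2L^8-L^9}$. Thus w.h.p. the bound of Lemma \ref{angle} holds for all pairs with $|z_\alpha-z_\beta|\ge L^{11}$. For the other pairs we use $\|U_\alpha^*U_\beta\|\le1$. Since $|z_\alpha-z_\beta|$ is at least the cyclic distance between $\alpha$ and $\beta$,
$$\|U\|^2=\|U^*U\|\le\max_\alpha\sum_\beta\|U_\alpha^*U_\beta\|\le3L^{11}+4L^{10}\sum_{j=1}^M\frac1j\le CL^{11}.$$
The same bound holds for $\tilde U$. With \eqref{block}, we obtain
\begin{equation}\label{III}
\|{\rm III}\|\le CL^{16}\kappa r_1^k.
\end{equation}

\subsection{Proof of \eqref{key} and of the theorem}
On $\Omega$, for $k\ge k_n$,
$$(r_1/R_n)^k\le\exp\big(-0.03\,k\sqrt{L/n}\big)\le L^{-30}.$$
By Lemma \ref{marks}(2), the maximum in \eqref{key} is w.h.p. at least $c\kappa R_n^k$, while its terms with $\chi(\lambda_i)\ne0$ are at most $C\kappa r_1^k$. It therefore equals the maximum in \eqref{I}. Now \eqref{I}, \eqref{II} and \eqref{III} prove \eqref{key}.

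To restate \eqref{key} in the variables $x_i$ and $N_i$, put
$$s_k=\frac{\sqrt n}k,\qquad\Theta_n(s)=\max_{i\in\cI}\,(x_i+sN_i),\qquad\Delta_k=\log\frac{\|G^k\|}{\kappa R_n^k}.$$
The next three displays hold w.h.p., simultaneously for all $k\ge k_n$. By \eqref{key} and Lemma \ref{marks}(2),
\begin{equation}\label{bounded}
|\Delta_k|\le C,\qquad\Big(\frac{\|G^k\|}\kappa\Big)^{1/k}=\max_{i\in\cI}|\lambda_i|\exp\Big(\frac{N_i+O(L^{-1})}{2uk}\Big).
\end{equation}
Here $|N_i|\le Cu$, $1/k\le n^{-1/3}$ and $|\lambda_i|=\sqrt n(1+O(n^{-1/3}))$. Expanding the exponential gives
\begin{equation}\label{ZTheta}
Z_{n,k}=\Theta_n(s_k)+O(s_k/L).
\end{equation}
Also $Z_{n,k}-X_n=2uR_n(e^{\Delta_k/k}-1)=2us_k(\Delta_k+O(n^{-1/3}))$, whence
\begin{equation}\label{Delta}
2u\Delta_k=\max_{i\in\cI}\Big(N_i-\frac{x_1-x_i}{s_k}\Big)+O(L^{-1}).
\end{equation}

The maximum in \eqref{Delta} is at least $N_1$, which is tight. It is nondecreasing in $s_k$, so it is at most $(\Theta_n(s_*)-x_1)/s_*$, where $s_*=\sqrt n/k_n$. Note that $1\ll s_*\le u/\log L$. Apply \eqref{mgf} with $\theta=2s_*$ and $g(x)=e^{2x}1_{\{x\le s_*\}}$:
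$$\EE\big[1_{\Omega\cap\{x_1\le s_*\}}e^{2\Theta_n(s_*)}\big]\le e^{Cs_*^2}.$$
Since $x_1$ is tight, $\Theta_n(s_*)-x_1\le Cs_*^2$ with probability tending to one. Hence, with probability tending to one,
$$\sup_{k\ge k_n}|\Delta_k|\le\frac{Cs_*}u\le\frac C{\log L}.$$
This proves Theorem \ref{T1}.\qed

\section{Proof of Theorem \ref{T2}}

\subsection{Convergence of the process}
Fix $S\ge1$. For $0<s\le S$, the integer $k=\lceil\sqrt n/s\rceil$ satisfies $k\ge k_n$ and $|s_k-s|\le S^2/\sqrt n$. By \eqref{ZTheta} and Lemma \ref{marks}(2),
$$\sup_{0\le s\le S}|Z_n(s)-\Theta_n(s)|=o_P(1).$$
Let $A,A'>0$. Apply \eqref{mgf} with $\theta=\pm2S$ and $g(x)=e^{2x}1_{\{x\le-A'\}}$, and use Lemma \ref{eig}(3). We find
$$\limsup_{n\to\infty}\PP\Big(\max_{i\in\cI,\,i>m}(x_i+S|N_i|)>-A\Big)\le Ce^{CS^2+2A-A'}+\PP(\xi_{m+1}>-A').$$
The variable $x_1-S|N_1|$ is tight. Letting $m$, then $A'$, then $A$ tend to infinity gives
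\begin{equation}\label{trunc}
\lim_{m\to\infty}\liminf_{n\to\infty}\PP\Big(\Theta_n(s)=\max_{i\le m}(x_i+sN_i)\text{ for all }s\in[0,S]\Big)=1.
\end{equation}
The same argument applies to $Z$, because
$$\EE\sum_{\xi_i\le-A'}e^{2(\xi_i+S|\zeta_i|)}\le2e^{2S^2-A'}.$$
In particular $Z$ is continuous. For fixed $m$, Lemma \ref{marks}(3) shows that $\max_{i\le m}(x_i+sN_i)$ converges weakly in $C[0,S]$ to $\max_{i\le m}(\xi_i+s\zeta_i)$. With \eqref{trunc}, this proves $Z_n\Rightarrow Z$.

\subsection{Proof of (1) and (2)}
Suppose $s_k\to0$. The gap $x_1-x_2$ has a strictly positive weak limit, and $N_1,\dots,N_m$ are tight. So \eqref{trunc} shows that $\Theta_n(s_k)=x_1+s_kN_1$ with probability tending to one. Then \eqref{ZTheta} and \eqref{Delta} give $Z_{n,k}=X_n+o_P(1)$ and $2u\Delta_k=N_1+o_P(1)$. Part (1) follows from Lemma \ref{marks}(3).

If $s_k\to s\in(0,\infty)$, then $(X_n,Z_{n,k})=(Z_n(0),Z_n(s_k))\Rightarrow(Z(0),Z(s))$. The void probability of the marked Poisson process is
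$$\PP\big(Z(0)\le x,\ Z(s)\le y+s^2/2\big)=\exp\big\{-\EE\max\big(e^{-x},e^{-y+s\zeta_1-s^2/2}\big)\big\}.$$
Splitting the expectation at $\zeta_1=s/2+(y-x)/s$ gives (2).

\subsection{Proof of (3)}
Here $s_k\to\infty$ and $s_k\le u$. Fix $x$ and $A>|x|$. Let $r$ and $r'$ be the moduli corresponding to the levels $-A$ and $x$, and let $\tau=\#\{i:x_i>-A\}$. With $T$ as in Lemma \ref{schur}, let $\cF$ be the $\sigma$-field generated by $\tau$ and the block $(T_{ij})_{i,j>\tau}$. We show that $Z_{n,k}$ is nearly $\cF$-measurable, while $X_n$ is nearly independent of $\cF$ when $A$ is large.

For fixed $m<m'$, Lemma \ref{marks}(3) shows that the probability that $\max_{i\le m'}(x_i/s_k+N_i)$ is attained at an index $i\le m$ tends to $m/m'$. As $\tau$ is tight, the maximum defining $\Theta_n(s_k)$ is attained at an index $i>\tau$ with probability tending to one.

Define $N_i'$ like $N_i$, but keeping only the factors $j>i$ in \eqref{product}. W.h.p. $\Omega$ holds and all $\cE_{ij}\le L^2$. In that case $0\le N_i-N_i'\le uL^2n^{0.11-1/4}$ for all $i\in\cI$. Therefore \eqref{ZTheta} gives
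\begin{equation}\label{Zprime}
Z_{n,k}=Z'+o_P(1),\qquad Z'=\max_{i\in\cI,\,i>\tau}(x_i+s_kN_i'),
\end{equation}
with $Z'=0$ if there is no such index. By Lemma \ref{schur}(1), $Z'$ is $\cF$-measurable.

For $X_n$ we use a conditional form of Kostlan's argument \cite{Kos}. Given $\cF$, the $\tau$ outermost eigenvalues, in random order, have density proportional to
$$|Q(z_1,\dots,z_\tau)|^2\prod_{l\le\tau}e^{-|z_l|^2}1_{\{|z_l|>r\}},\qquad Q=\prod_{l<l'}(z_l-z_{l'})\prod_{l\le\tau}\prod_{j>\tau}(z_l-\lambda_j).$$
The polynomial $Q$ has degree $n-1$ in each variable. Integration over the angles removes the cross terms of $|Q|^2$. So the law of $(|z_l|^2)_{l\le\tau}$ is a mixture of product measures, each factor being the law of some $Y_j$, $j\le n$, conditioned on $Y_j>r^2$. The ratio of the densities of $Y_n$ and $Y_j$ is nondecreasing, so each factor is stochastically dominated by the one with $j=n$. Hence
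$$\PP(X_n\le x\mid\cF)\ge(1-p_n)^\tau,\qquad p_n=\frac{\PP(Y_n>r'^2)}{\PP(Y_n>r^2)}\longrightarrow e^{-x-A},$$
where the limit comes from Lemma \ref{eig}(2). The variable $\tau$ converges weakly to a Poisson variable of mean $e^A$. Thus $(1-p_n)^\tau\to\Lambda(x)$ in probability as $n\to\infty$ and then $A\to\infty$. On the other hand, the conditional probability has mean $F_n(x)\to\Lambda(x)$. Since $\EE|W-\EE W|=2\EE(\EE W-W)_+$ for integrable $W$, we obtain
$$\lim_{A\to\infty}\limsup_{n\to\infty}\EE\big|\PP(X_n\le x\mid\cF)-F_n(x)\big|=0.$$
This expectation bounds $|\Cov(1_{\{X_n\le x\}},g(Z'))|$ for all $g$ with values in $[0,1]$. By \eqref{Zprime}, replacing $Z'$ by $Z_{n,k}$ costs $o(1)$, uniformly over $1$-Lipschitz $g$. This proves (3).\qed

\medskip
It remains to justify the ``only if'' statement made after Theorem \ref{T2}. Suppose that $Z_{n,k}-t_n-X_n=o_P(1)$ for deterministic $t_n$, and pass to a subsequence along which $s_k\to s\in(0,\infty]$. If $s=\infty$, the choice $g=\Lambda(\cdot-t_n)$ contradicts (3). If $s<\infty$, the marginals force $t_n\to s^2/2$. The limit in (2) at $y=x$ would then be $\Lambda(x)$, whereas it is $\Lambda(x)^{2\Phi(s/2)}$.

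\section{Proof of Theorem \ref{T3}}

We show that $F_{n,k}$ is a translate of $\Lambda$ up to a negligible error. The translation has two parts,
$$\delta=\log\frac L\gamma\sim\frac{2\log L}L\qquad\text{and}\qquad b=\frac{\sqrt nL^{3/2}}{2k},$$
and $\delta+b\sim\varepsilon_{n,k}$.

\subsection{The translation by $\delta$}
We claim that
\begin{equation}\label{shift}
\sup_x|F_n(x)-\Lambda(x-\delta)|+\int_{\mathbb R}|F_n(x)-\Lambda(x-\delta)|\,dx=O(L^{-1}).
\end{equation}
This is essentially the computation behind \eqref{MM} in \cite{MM1}; we include it in the form we need. Let $\beta(x)=\EE\#\{i:x_i>x\}$. By Lemma \ref{classical}(2), $F_n(x)=\prod_j(1-q_j)$, where $q_j$ is the probability that $Y_j$ exceeds the corresponding level and $\sum_jq_j=\beta(x)$. For $|x|\le L^{1/4}$, Lemma \ref{eig}(1)--(2) gives $\max_jq_j=q_n=n^{-1/2+o(1)}$ and
$$\beta(x)=e^{\delta-x}\Big(1+O\Big(\frac{1+x^2}L\Big)\Big).$$
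Since $|F_n(x)-e^{-\beta(x)}|\le\sum_jq_j^2\le n^{-1/4}$, in this range
$$|F_n(x)-\Lambda(x-\delta)|\le CL^{-1}(1+x^2)e^{-x}e^{-e^{-x}/2}+n^{-1/4}.$$
For $x>L^{1/4}$ we use $1-F_n\le\beta$. By Lemma \ref{eig}(1)--(2), both $\beta(L^{1/4})$ and $\int_{L^{1/4}}^\infty\beta$ are $O(e^{-L^{1/4}})$. For $x<-L^{1/4}$ we have $F_n(x)\le e^{-\beta(-L^{1/4})}\le n^{-2}$, and $F_n$ vanishes below $-3u\sqrt n$. The corresponding tails of $\Lambda(\cdot-\delta)$ are also $o(L^{-1})$. This proves \eqref{shift}.

\subsection{The translation by $b$}
Let $k\ge k_n$. We have
$$X_{n,k}-X_n=2uR_n\big(e^{(\log\kappa+\Delta_k)/k}-1\big),\qquad\log\kappa=\frac L4+O(\log L).$$
By \eqref{bounded} and Lemma \ref{eig}(4), w.h.p.
\begin{equation}\label{bias}
|X_{n,k}-X_n-b|\le Cb\,\frac{\log L}L.
\end{equation}
On the exceptional event we use $R_n^k\le\|G^k\|\le\Sigma_nR_n^k$. Since $k\ge L$ and $t\mapsto(\Sigma_n^t-1)/t$ is nondecreasing,
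$$0\le X_{n,k}-X_n\le2uR_n(\Sigma_n^{1/k}-1)\le4b\,\frac{R_n}{\sqrt n}\,\Sigma_n^{1/L}.$$
Lemma \ref{eig}(1) gives $\EE R_n^4=O(n^2)$, and Lemma \ref{schur}(3) gives $\EE\Sigma_n^{4/L}\le(6n^4)^{2/L}=O(1)$. So the right side has second moment $O(b^2)$. By the Cauchy--Schwarz inequality and \eqref{bias},
\begin{equation}\label{L1}
\EE|X_{n,k}-X_n-b|=o(b).
\end{equation}

\subsection{Conclusion}
By \eqref{shift} and \eqref{L1},
$$W_1\big(F_{n,k},\Lambda(\cdot-\delta-b)\big)=O(L^{-1})+o(b)=o(\varepsilon_{n,k}).$$
Since $W_1(\Lambda(\cdot-t),\Lambda)=t$ for $t\ge0$, the triangle inequality proves (1).

For $k\ge k_n$, \eqref{bias} and $X_n\Rightarrow\xi_1$ show that $F_{n,k}$ converges weakly to $\Lambda$ if and only if $b\to0$. If $k<k_n$ along a subsequence, choose a multiple $k'$ of $k$ in $[k_n,2k_n]$. Submultiplicativity gives $X_{n,k}\ge X_{n,k'}$, and $X_{n,k'}\to\infty$ in probability by \eqref{bias}. This proves the criterion in (2).

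Finally, suppose $b\to0$. As $\Lambda$ is Lipschitz, \eqref{shift} and \eqref{bias} give
$$\sup_x|F_{n,k}(x)-\Lambda(x-\delta-b)|=O(L^{-1})+o(b)=o(\varepsilon_{n,k}).$$
The density $\Lambda'$ is continuous with maximum $1/e$, so $\sup_x|\Lambda(x-t)-\Lambda(x)|\sim t/e$ as $t\downarrow0$. Taking $t=\delta+b$ completes the proof.\qed

\end{document}
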